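# Incremental Optimization Transfer Without Minorization: The Exact Tolerance and Its Application to Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of incremental optimization transfer requires every surrogate to lie below its subobjective. The fastest variant proposed for transmission tomography, TRIOT with precomputed curvatures, violates this requirement. This paper asks how large a violation the cyclic algorithm tolerates, and gives the exact answer for quadratic surrogates of fixed curvature. With $M\ge2$ concave subobjectives and a common curvature, convergence is guaranteed if and only if the curvature is underestimated by a factor less than
$$\gamma_M=1+\frac{M(M+1)\sin^2(\pi/2M)}{1+M\sin^2(\pi/2M)}.$$
This number increases from $5/2$ to $1+\pi^2/4\approx3.467$. Hence $\gamma_M/L$ is the exact stepsize limit of cyclic MISO, Finito and DIAG on $L$-smooth convex sums, for which earlier guarantees stop at $2/L$. The result allows convex constraints and nonsmooth convex penalties, and it extends, again sharply, to a range of nonconcave problems. A parallel-beam scan attains the limit. For TRIOT with precomputed curvatures we obtain a convergence criterion, and a counterexample that answers the open question of its unconditional convergence.

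**Index Terms**

Incremental optimization transfer, MISO, Finito, stepsize threshold, precomputed curvatures, transmission tomography

## I. Introduction

Ordered subsets algorithms [2], [3] make rapid early progress in tomographic reconstruction, but they usually end in a limit cycle. Ahn, Fessler, Blatt and Hero [1] removed the cycle by extending incremental EM [4] to general surrogates. Their method stores one surrogate per subset, refreshes the surrogates in turn, and maximizes their sum after each refresh. If each surrogate minorizes its subobjective, an augmented objective increases at every step, and their convergence proof rests on this fact.

The best performer in their experiments, TRIOT-PC, is not covered by that proof. It estimates the curvatures from the measured counts, so its surrogates can cross the subobjectives, and [1] leaves its convergence open. This suggests a quantitative question that appears not to have been asked: *by how much may the surrogates fail to minorize?* With one subset the method is gradient projection, which tolerates underestimation of the curvature by any factor below two. With many subsets most of the stored information is out of date, so one might expect a smaller tolerance.

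The same iteration has since been studied under the names MISO [5], Finito [6] and DIAG [7]. Long steps are possible under random sampling [5], [6], by arguments that hold in expectation. For cyclic order and $L$-smooth components, the best guarantees we know are the following. Mokhtari *et al.* [7] use the stepsize $2/(\mu+L)$ for $\mu$-strongly convex components. Huang *et al.* [8] allow stepsizes up to $2/L$ for convex components, with a damping step after each pass. Latafat *et al.* [9] treat nonconvex components with stepsizes below $1/L$. These analyses need either minorization or nonexpansiveness of each component gradient step. Both properties fail beyond $2/L$.

We show that splitting the objective *increases* the tolerance, and we compute the tolerance for every number of subsets. The worst case is always a quadratic problem in two variables. Within the range that we treat, nonquadratic subobjectives, nonconcave objectives and active constraints do not lower the threshold.

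The proof gives up stepwise monotonicity and bounds the total change of the augmented objective in the frequency domain. This follows the multiplier method of Zames and Falb [10], which Lessard *et al.* [11] brought to optimization. Rotating counterexamples and matching multipliers have recently given sharp results for the heavy-ball method [12], [13]. The new ingredient here is an explicit certificate that is tight for every memory length $M$ and also handles the constraint.

Section II presents the algorithm and the threshold. Section III applies them to precomputed curvatures, Section IV works out two tomographic examples, and Section V concludes. The theorems are stated formally and proved in the appendices.

## II. Incremental Optimization Transfer Without Minorization

### A. Algorithm

Let $M\ge2$. We maximize
$$\Psi(x)=\Phi(x)-G(x),\qquad \Phi=\sum_{m=1}^M\Phi_m ,$$
where each $\Phi_m:\mathbb R^p\to\mathbb R$ is differentiable, $G$ is proper, closed and convex, and $\Psi^*=\sup\Psi<\infty$. The constrained problem of [1] is the case where $G$ is the indicator of a closed convex set. A point $x$ is *stationary* if $\nabla\Phi(x)\in\partial G(x)$.

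The surrogates are
$$\phi_m(x;\bar x)=\Phi_m(\bar x)+\nabla\Phi_m(\bar x)'(x-\bar x)-\tfrac12(x-\bar x)'C_m(x-\bar x),$$
where the $C_m$ are fixed symmetric matrices whose mean $C=\frac1M\sum_mC_m$ is positive definite. Subset indices are read modulo $M$. From arbitrary starting points $x_{1-M},\dots,x_0$, the algorithm computes
$$x_k=\arg\max_xF_k(x),\qquad F_k(x)=\sum_{j=1}^M\phi_{k-j}(x;x_{k-j})-G(x),\qquad k\ge1. \tag{1}$$
This is [1, Table I], with $k$ counting subiterations.

Minorization says that the divergence $\mathsf D_m(x\|\bar x)=\Phi_m(x)-\phi_m(x;\bar x)$ is nonnegative. We replace it by a two-sided bound, in which $\|x\|_C^2=x'Cx$.

*Condition 1:* For all $m$ and all $x,\bar x\in\mathbb R^p$,
$$-\tfrac a2\|x-\bar x\|_C^2\le\mathsf D_m(x\|\bar x)\le\tfrac b2\|x-\bar x\|_C^2 .$$

For twice differentiable subobjectives this means $-aC\preceq C_m+\nabla^2\Phi_m\preceq bC$. The number $a$ measures the failure of minorization. When all $C_m$ equal $C$, concave subobjectives have $b=1$, and $b>1$ permits nonconcavity.

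### B. Convergence Properties

Define
$$\lambda_M=M^2\sin^2\frac{\pi}{2M},\qquad a_M(b)=\frac{\lambda_M(M+b)}{Mb+\lambda_M}.$$
The constant $\lambda_M$ is of the kind found in discrete Wirtinger inequalities [14]. It increases from $\lambda_2=2$ to $\pi^2/4<2.47$.

Our main result is that, for every $0\le b<\lambda_M$, the exact condition for convergence is
$$a<a_M(b). \tag{2}$$
More precisely:

1. If (2) holds, then $\sum_k\|x_{k+1}-x_k\|^2<\infty$ and every limit point of (1) is stationary, from every start (Theorem 1).
2. If also $b\le1$ and $\Psi$ has a maximizer, then the whole sequence converges to a maximizer, and $\sum_k(\Psi^*-\Psi(x_k))<\infty$ (Theorem 2).
3. If (2) fails, then some quadratic problem on $\mathbb R^2$ with strongly concave $\Phi$ satisfies Condition 1, yet (1) fails to converge from almost every start with $x_{1-M}=\dots=x_0$ (Theorem 3).

As $M\to\infty$, condition (2) becomes $ab<\pi^2/4$.

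### C. Special Case: Cyclic MISO, Finito and DIAG

To minimize $\frac1M\sum_mf_m+g$ with stepsize $\alpha>0$, take $\Phi_m=-f_m$, $G=Mg$ and $C_m=I/\alpha$. Then (1) becomes
$$x_k=\operatorname{prox}_{\alpha g}\Big(\frac1M\sum_{j=1}^M\big[x_{k-j}-\alpha\nabla f_{k-j}(x_{k-j})\big]\Big). \tag{3}$$
If the $f_m$ are convex and $L$-smooth, Condition 1 holds with $a=\alpha L-1$ and $b=1$. Therefore (3) converges on every such problem that has a solution if and only if
$$\alpha L<\gamma_M=1+a_M(1).$$
No damping is needed. Table I lists some values.

**Table I.** Exact limits $1+a_M(b)$. The value $b=5/4$ arises in Section III.

| $M$ | 2 | 3 | 4 | 16 | 64 | $\infty$ |
|---|---|---|---|---|---|---|
| $b=1$ | 2.500 | 2.714 | 2.847 | 3.265 | 3.412 | 3.467 |
| $b=5/4$ | 2.444 | 2.594 | 2.675 | 2.889 | 2.952 | 2.974 |

If the components are also $\mu$-strongly convex and $\alpha\le1/\mu$, then $b=1-\alpha\mu$. The exact condition is then $\alpha L<1+a_M(1-\alpha\mu)$, and the safe stepsizes need not form an interval. For $M=64$ and $L=50\mu$, the stepsizes $1/L$ and $1/\mu$ always converge, whereas the intermediate stepsize $1/(2\mu)$ can diverge.

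## III. Application to Transmission Tomography

### A. Problem

Let $y_i$, $I_i$ and $r_i$ be the measured, blank and background counts of ray $i$. Let $A$ be the nonnegative system matrix, with row sums $A_i$, and let $S_1,\dots,S_M$ partition the rays. Following [1], we maximize over a box $[0,U]^p$ with
$$\Phi_m(x)=\sum_{i\in S_m}h_i([Ax]_i)-\frac{\beta}{2M}\sum_{j,k}w_{jk}\psi(x_j-x_k),$$
$$h_i(l)=y_i\log(I_ie^{-l}+r_i)-(I_ie^{-l}+r_i).$$
Here $w_{jk}=w_{kj}\ge0$, and the even potential $\psi$ satisfies $0\le\ddot\psi\le1$.

The precomputed curvature is $c_i^{\rm PC}=(y_i-r_i)^2/y_i$ if $y_i>r_i$, and zero otherwise. Put
$$E_m=\operatorname{diag}_j\Big\{\sum_{i\in S_m}A_{ij}A_ic_i^{\rm PC}+\frac{2\beta}M\sum_kw_{jk}\Big\},\qquad C=\frac1M\sum_mE_m,$$
and assume $E_m\succ0$. We allow either $C_m=E_m$ or $C_m=C$. For $\psi(t)=t^2/2$ these are the subset-dependent and subset-independent forms of TRIOT-PC. For other potentials they hold the penalty curvature fixed at its upper bound.

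### B. Convergence With Precomputed Curvatures

Background counts make the likelihood nonconcave, but the precomputed curvatures control that nonconcavity automatically:
$$\ddot h_i(l)\le c_i^{\rm PC}/4\qquad\text{for all }l. \tag{4}$$
To see this, put $q=I_ie^{-l}$ and $s=q/(q+r_i)$. Since $q\ge r_is$,
$$\ddot h_i=y_is(1-s)-q\le(y_i-r_i)s-y_is^2\le c_i^{\rm PC}/4 .$$

Let $\varrho\ge1$ bound the imbalance of the subsets, so that $E_m\preceq\varrho C$ for all $m$. Suppose that $\gamma\ge1$ satisfies
$$5\varrho/4<\lambda_M,\qquad \gamma\varrho<1+a_M(5\varrho/4). \tag{5}$$
Suppose also that there are levels $\underline l_i$ such that
$$-\ddot h_i(l)\le\gamma c_i^{\rm PC}\ \text{ for }l\ge\underline l_i,\qquad [Ax_k]_i\ge\underline l_i\ \text{ for all }i\text{ and all large }k. \tag{6}$$
Then *every limit point of TRIOT-PC is stationary*.

Indeed, replace $h_i$ below $\underline l_i$ by its tangent line. This changes neither the tail of the sequence nor the gradients at its limit points. By the Cauchy–Schwarz inequality, as in [3], we have $[Az]_i^2\le A_i\sum_jA_{ij}z_j^2$ and $(z_j-z_k)^2\le2z_j^2+2z_k^2$. With (4) and (6), these show that the curvature of the modified $\Phi_m$ lies between $-\gamma E_m$ and $E_m/4$ on all of $\mathbb R^p$. For either choice of $C_m$, Condition 1 therefore holds with $a=\gamma\varrho-1$ and $b=5\varrho/4$, and Theorem 1 applies to the tail.

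Without background counts, $5/4$ may be replaced by $1$ in (5), and (6) reduces to $I_ie^{-[Ax_k]_i}\le\gamma y_i$. For 64 balanced subsets, it then suffices that the predicted counts eventually stay below $3.41$ times the measured counts.

## IV. Results

This section gives two exact examples.

### A. A Parallel-Beam Scan Attains the Threshold

Place $2M$ pixels on a circle at the angles $\vartheta_j=(2j-1)\pi/2M$. Let subset $m$ consist of the $M$ parallel chords joining pixel $j$ to pixel $2m+1-j\pmod{2M}$, with unit weights. These are $M$ equally spaced views in angular order, an order long known to be unfavorable for row-action methods [15].

Take $\beta=0$, $r_i=0$, and noiseless counts $y_i=y$ from a uniform image in the interior of the box. Then $E_m=2yI$. At the true image, $\nabla^2\Phi_m=-2y\Pi_m$, where the projection $\Pi_m$ averages the two pixels on each chord.

Now lengthen the TRIOT-PC step by using $C_m=E_m/\gamma$. The linearized error recursion is
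$$x_k=\frac1M\sum_{j=1}^M(I-\gamma\Pi_{k-j})x_{k-j}.$$
For $\gamma<\gamma_M$ it converges from every start, by Theorem 2.

Consider the images with pixel values $\operatorname{Re}(\bar\xi e^{i\vartheta_j})$, $\xi\in\mathbb C$. On this plane $I-\gamma\Pi_m$ acts as
$$\xi\mapsto(1-\gamma/2)\xi-(\gamma/2)e^{2\pi im/M}\bar\xi .$$
This is the extremal map (16) of Appendix C, with $a=\gamma-1$ and $b=1$. So at $\gamma=\gamma_M$ a linear ramp in the error rotates forever, once every two iterations. For $\gamma>\gamma_M$ such a ramp grows exponentially.

### B. TRIOT-PC Can Cycle

Some hypothesis such as (6) is necessary, even for a strictly concave objective with positive counts. Take one pixel, $U=1$, $\beta=0$ and $r_i=0$, and fix an integer $\ell\ge2\log(2M+3)$. Give each subset two rays, of lengths $1$ and $\ell$, with counts $3\ell^2$ and $1$ and blank counts $4\ell^2p_1$ and $4\ell p_2$.

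The precomputed curvature of each subset is $4\ell^2$. Thus $x_k$ is the projection onto $[0,1]$ of $\frac1M\sum_{j=1}^Mu(x_{k-j})$, where
$$u(x)=x+\frac{\dot\Phi_m(x)}{4\ell^2}=x-\kappa+p_1e^{-x}+p_2e^{-\ell x},\qquad\kappa=\frac34+\frac1{4\ell}.$$
The equations $u(0)=M/2$ and $u(1/2)=0$ have a solution with $p_1,p_2>0$, because
$$e^{-\ell/2}\le\frac1{2M+3}<\frac{2\kappa-1}{2\kappa+M}<e^{-1/2}.$$

With all starting points equal to $1/2$, the iterates are one $0$ followed by $M$ copies of $1/2$, repeated forever. Since $M$ and $M+1$ are coprime, the end-of-iteration values $x_{nM}$ cycle as well. The unique maximizer lies strictly between $0$ and $1/2$. The question in [1, Sec. III-D] therefore has a negative answer in general.

## V. Conclusion

Cyclic incremental optimization transfer tolerates a larger failure of minorization than its nonincremental form, and (2) gives the exact amount. For smooth convex sums the stepsize limit rises from $2/L$ towards $(1+\pi^2/4)/L$. In transmission tomography, (4) places scans with reasonably balanced subsets inside the range $b<\lambda_M$, whatever the background level.

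We have not determined the threshold for $b\ge\lambda_M$. The analysis also does not cover curvatures that vary with the image, or orders that change between passes.

## Appendix A
## Global Convergence Proof

Assume Condition 1, $0\le b<\lambda_M$ and (2). Write $\lambda=\lambda_M$.

A linear change of variables makes $C=I$. The divergence $\mathsf D_m$ is the Bregman divergence of $\chi_m(x)=\Phi_m(x)+\frac12x'C_mx$, and
$$F_k(x)=\Psi(x)-\sum_{j=1}^M\mathsf D_{k-j}(x\|x_{k-j}). \tag{7}$$
Replacing $\Phi_m$ by $\chi_m-\frac12\|\cdot\|^2$ and $C_m$ by $I$ changes neither $\Psi$ nor $\mathsf D_m$. So we may assume $C_m=I$.

Since $b<\lambda$, we have $(M+b)/(M+1)<a_M(b)\le M$. After increasing $a$ if necessary, we may assume $a\ge(M+b)/(M+1)$. Define
$$\nu=1+\frac{b-a}M,\qquad\theta=2\nu+b-a,\qquad\delta=\lambda\nu-ab,\qquad K=\max\{a,b\}.$$
Condition (2) is equivalent to $\delta>0$. Moreover,
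$$0<\nu\le a<M,\qquad\nu\le\tfrac43,\qquad\theta<0\ \Rightarrow\ b<1. \tag{8}$$
The upper bounds on $\nu$ follow from $\nu\le(M+b)/(M+1)$, using $\lambda_2=2$, $\lambda_3=9/4$ and $\lambda<5/2$. For the last claim, $b\ge1$ and $\delta>0$ give $a<\lambda\nu$, so $\theta>1-(\lambda-2)\nu>0$.

Put $g=G/M$, $u_k=\nabla\chi_k(x_k)$ and $s_k=\frac1M\sum_{j=1}^Mu_{k-j}$. Up to an additive constant,
$$F_k(x)=M\big[\langle s_k,x\rangle-\tfrac12\|x\|^2-g(x)\big]. \tag{9}$$
Hence $x_k=\operatorname{prox}_g(s_k)$ and $n_k=s_k-x_k\in\partial g(x_k)$. For $k,l\ge1$ define
$$V_k=F_k(x_k),\qquad d_k=x_{k+1}-x_k,\qquad e_k=n_{k+1}-n_k,\qquad\Delta_k=x_k-x_{k-M},$$
$$v_k=u_k-u_{k-M}=M(d_k+e_k),\qquad B(k,l)=g(x_l)-g(x_k)-\langle n_k,x_l-x_k\rangle\ge0 .$$
We have $B(k,l)+B(l,k)=\langle n_k-n_l,x_k-x_l\rangle$. In particular,
$$0\le B(k+1,k)\le\langle d_k,e_k\rangle,\qquad\|d_k\|,\|e_k\|\le\|v_k\|/M. \tag{10}$$

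*Lemma 1:* Each $\nabla\chi_m$ is $K$-Lipschitz, and for $k\ge1$,
$$V_{k+1}-V_k=\mathsf D_k(x_k\|x_{k-M})+\tfrac M2\|d_k\|^2+MB(k+1,k), \tag{11}$$
$$2\theta\,\mathsf D_k(x_k\|x_{k-M})\ge\|v_k\|^2+2\nu\langle v_k,\Delta_k\rangle-ab\|\Delta_k\|^2. \tag{12}$$

*Proof:* By (7), $F_{k+1}(x_k)=V_k+\mathsf D_k(x_k\|x_{k-M})$. Evaluating $F_{k+1}(x_{k+1})-F_{k+1}(x_k)$ from (9), with $s_{k+1}=x_{k+1}+n_{k+1}$, gives (11).

We use the following fact [16, Thm. 2.1.5]. If the Bregman divergence of a differentiable function $h$ on $\mathbb R^p$ lies between $0$ and $\frac L2\|x-\bar x\|^2$, then it is at least $\|\nabla h(x)-\nabla h(\bar x)\|^2/2L$.

Apply it with $L=a+b$ to $\chi_m+\frac a2\|\cdot\|^2$ and to $\frac b2\|\cdot\|^2-\chi_m$. Writing $\Delta=x-\bar x$ and $v=\nabla\chi_m(x)-\nabla\chi_m(\bar x)$, we get
$$2(a+b)\mathsf D_m(x\|\bar x)\ge\|v\|^2+2a\langle v,\Delta\rangle-ab\|\Delta\|^2,$$
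$$-2(a+b)\mathsf D_m(x\|\bar x)\ge\|v\|^2-2b\langle v,\Delta\rangle-ab\|\Delta\|^2.$$
Their sum says $\|v-\frac{b-a}2\Delta\|\le\frac{a+b}2\|\Delta\|$, so $\|v\|\le K\|\Delta\|$. Their combination with the nonnegative weights $(\nu+b)/(a+b)$ and $(a-\nu)/(a+b)$ is (12). ∎

*Lemma 2:* Let $W=\sum_{j=1}^M\|x_1-x_{1-j}\|^2$. If $S=\sum_{k\ge1}\|\Delta_k\|^2$ is finite, then $V_k$ has a finite limit $V_\infty$, and
$$S\le\frac{4\theta}\delta(V_\infty-V_1)+\frac{4\nu^2(K+\lambda)^2}{\delta^2}W .$$

*Proof:* By (10) and Lemma 1, the sequences $v,d,e$ are square summable and the right side of (11) is absolutely summable. Extend $v,d,e,\Delta$ by zero to $k\le0$. Norms and inner products without subscripts are those of $\ell^2(\mathbb Z;\mathbb R^p)$.

Let $z^{-1}$ denote the unit delay, and define the filters
$$H=\frac1M\sum_{j=1}^Mz^{-j},\qquad Z=\frac1\lambda+\frac1{M^2}\sum_{j=1}^M(2j-M)z^{-j},$$
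$$Q=1+\frac2M+2\operatorname{Re}H-\lambda|H|^2. \tag{13}$$
Then $\Delta=MHd+w$, where $w_k=x_1-x_{k-M}$ for $1\le k\le M$ and $w_k=0$ otherwise. Thus $\|w\|^2=W$.

In $B(k,l)$, read any index below $1$ as $1$, and put
$$P_j=\sum_{k\in\mathbb Z}B(k,k-j),\qquad c_j=\sum_{k\in\mathbb Z}\langle e_k,d_{k-j}\rangle .$$
Each $P_j$ is nonnegative. It is finite because $B(k,l)\le\langle n_k-n_l,x_k-x_l\rangle$, and (10) gives $P_1\le c_0$. Sum the identity
$$B(k+1,l)-B(k,l)=B(k+1,k)+\langle e_k,x_k-x_l\rangle$$
over $k$, with $l=k-j$ and the same index convention. This gives $P_{j+1}-P_j=P_1+c_1+\dots+c_j$, and hence
$$\sum_{j=1}^M(M-j)c_j=P_M-MP_1. \tag{14}$$

Now multiply (11) by $2\theta$, insert (12), and sum over $k$. Using $ab=\lambda\nu-\delta$ and $\|\Delta\|^2\le M^2\|Hd\|^2+2\langle\Delta,w\rangle$, we obtain
$$2\theta(V_\infty-V_1)\ge\mathcal E+\delta S+2\nu\langle v-\lambda\Delta,w\rangle,$$
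where
$$\mathcal E=\|v\|^2+2\nu M\langle v,Hd\rangle-\lambda\nu M^2\|Hd\|^2+\theta M\|d\|^2+2\theta MP_1 .$$

We claim that $\mathcal E\ge0$. Substitute $v=M(d+e)$, and use (14) together with $M+\theta=\nu(M+2)$ and $\theta-2\nu=M(\nu-1)$. The result is
$$\begin{aligned}\mathcal E={}&M^2\big[\|e+\nu Zd\|^2+\nu\langle d,(Q-\nu|Z|^2)d\rangle\big]\\&+2M^2\big[(1-\nu/\lambda)c_0+(\nu-1)P_1\big]+4\nu P_M .\end{aligned}$$
Lemma 3 in Appendix B shows that $Q\ge\frac43|Z|^2$ on the unit circle. Since $\nu\le\frac43$, Parseval's identity makes the first bracket nonnegative. Since $\nu\le\lambda$ and $c_0\ge P_1$, the second bracket is at least $\nu(1-1/\lambda)P_1\ge0$. This proves the claim.

Finally,
$$2\nu|\langle v-\lambda\Delta,w\rangle|\le2\nu(K+\lambda)\sqrt{SW}\le\frac\delta2S+\frac{2\nu^2(K+\lambda)^2}\delta W,$$
and the lemma follows. ∎

Lemma 2 presupposes that $S$ is finite. We remove this assumption by continuing a finite piece of the trajectory on a simpler problem.

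*Theorem 1:* For all starting points,
$$S=\sum_{k\ge1}\|x_k-x_{k-M}\|^2\le\frac{4\theta}\delta(\Psi^*-V_1)+\frac{4\nu^2(K+\lambda)^2}{\delta^2}W .$$
Moreover, $\sum_k\|d_k\|^2\le K^2S/M^2$ and
$$\sum_{k>M}\big\|\tfrac1M\nabla\Phi(x_k)-n_k\big\|^2\le K^4S.$$
Every limit point of $\{x_k\}$ is stationary.

*Proof:* Fix $N\ge1$. Let $\bar x_m$ be the point among $x_{N-M+1},\dots,x_N$ whose index is congruent to $m$. Put $\kappa=-a$ if $\theta\ge0$, and $\kappa=b$ otherwise. For $k>N$, run the algorithm with $\chi_m$ replaced by
$$\tilde\chi_m(x)=\chi_m(\bar x_m)+\langle\nabla\chi_m(\bar x_m),x-\bar x_m\rangle+\tfrac\kappa2\|x-\bar x_m\|^2 .$$
This replacement preserves Condition 1 and the stored surrogates. So (11), (12) and $\|v_k\|\le K\|\Delta_k\|$ hold at every step of the spliced sequence, and Lemma 2 applies to that sequence.

By (8), $\kappa<1$, so the new objective $\tilde\Psi$ is strongly concave. Let $\tilde x$ be its maximizer. We show that the spliced sequence has $\sum_k\|\Delta_k\|^2<\infty$ and $\theta V_\infty\le\theta\Psi^*$.

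*Case $\theta\ge0$.* Here $\tilde\Psi\le\Psi$, and $v_k=-a\Delta_k$ for $k>N$. By (10) and (11),
$$V_{k+1}-V_k\le-\frac a2\|\Delta_k\|^2+\frac M2\|d_k+e_k\|^2=-\frac a2\Big(1-\frac aM\Big)\|\Delta_k\|^2 .$$
By (7), $V_k\ge F_k(\tilde x)\ge\tilde\Psi(\tilde x)$. Since $0<a<M$, it follows that $\Delta$ is square summable and $d_k\to0$. Then (7) gives $V_k=\tilde\Psi(x_k)+o(1)\le\Psi^*+o(1)$.

*Case $\theta<0$.* Here $\tilde\Psi\ge\Psi$ and $0\le b<1$. For $k>N$ and a fixed vector $c$,
$$x_k=\operatorname{prox}_g\Big(c+\frac bM\sum_{j=1}^Mx_{k-j}\Big),\qquad\tilde x=\operatorname{prox}_g(c+b\tilde x).$$
Thus $\|x_k-\tilde x\|\le b\max_{1\le j\le M}\|x_{k-j}-\tilde x\|$, and $x_k\to\tilde x$ geometrically. Also $V_k\ge F_k(\tilde x)\to\tilde\Psi(\tilde x)\ge\Psi^*$.

In both cases Lemma 2 bounds $\sum_{k\le N}\|\Delta_k\|^2$ for the original sequence as claimed. Let $N\to\infty$. The bound on $d$ follows from $\|d_k\|\le K\|\Delta_k\|/M$.

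For $k>M$,
$$\Big\|\frac1M\nabla\Phi(x_k)-n_k\Big\|=\frac1M\Big\|\sum_{j=1}^M\big[\nabla\chi_{k-j}(x_k)-u_{k-j}\big]\Big\|\le K\sum_{j=1}^M\|d_{k-j}\|\le\frac{K^2}M\sum_{j=1}^M\|\Delta_{k-j}\| .$$
Squaring and summing gives the residual bound. Limit points are stationary because $\nabla\Phi$ is continuous and $\partial g$ has a closed graph. ∎

*Corollary 1:* If the iterates are bounded and the stationary points are isolated, then $\{x_k\}$ converges.

*Proof:* A bounded sequence with $d_k\to0$ has a connected set of limit points. ∎

*Theorem 2:* If also $b\le1$ and $\Psi$ has a maximizer, then $\sum_k(\Psi^*-\Psi(x_k))<\infty$ and $x_k$ converges to a maximizer.

*Proof:* Let $x^*$ be any maximizer. By (9), $F_k(x^*)\le F_k(x_k)-\frac M2\|x_k-x^*\|^2$. Applying (7) and Condition 1 to both sides gives
$$\frac2M\big(\Psi^*-\Psi(x_k)\big)+\|x_k-x^*\|^2\le\frac1M\sum_{j=1}^M\|x_{k-j}-x^*\|^2+\epsilon_k,$$
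where $\epsilon_k=\frac aM\sum_{j=1}^M\|x_k-x_{k-j}\|^2$ is summable by Theorem 1. Summation over $k$ proves the first claim.

The quantity $\max_{0\le j<M}\|x_{k-j}-x^*\|^2$ increases by at most $\epsilon_k$ at step $k$, so it converges. The iterates are therefore bounded and have a stationary limit point. That point is a maximizer, because $b\le1$ makes $\Psi$ concave. Taking it as $x^*$ and using $d_k\to0$ shows that the quantity converges to zero. ∎

## Appendix B
## Frequency-Domain Inequality

*Lemma 3:* For $M\ge2$ and $|z|=1$, the functions defined in (13) satisfy $Q\ge\frac43|Z|^2$.

*Proof:* Write $z=e^{2it}$. By symmetry and continuity we may assume $0<t<\pi/2$ and $\cos Mt\ne0$. Put
$$\tau=M\sin t,\qquad\sigma=M\tan t,\qquad\xi=1-\lambda/\tau^2,\qquad q_0=1/\lambda+1/M .$$
From $H=e^{-i(M+1)t}\sin(Mt)/\tau$ we obtain
$$Q=\Big(1+\frac2M\Big)\cos^2Mt+\frac2\sigma\sin Mt\cos Mt+\xi\sin^2Mt .$$
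Differentiating $\sum_{j=0}^M\cos((2j-M)t)=\sin Mt\cot t+\cos Mt$ shows that
$$Z=q_0-ie^{-iMt}q,\qquad q=\Big(\frac1{\tau^2}+\frac1M\Big)\sin Mt-\frac{\cos Mt}\sigma .$$
Therefore
$$|Z|^2=q_0^2\cos^2Mt+\Big(\frac\xi\lambda\sin Mt+\frac{\cos Mt}\sigma\Big)^2 .$$
Since $\lambda,M\ge2$, we have $\frac43q_0^2\le\frac4{3\lambda^2}+\frac2M$. With $X=\tan Mt$, it thus suffices to prove
$$\frac43\Big[\frac1{\lambda^2}+\Big(\frac{\xi X}\lambda+\frac1\sigma\Big)^2\Big]\le1+\frac{2X}\sigma+\xi X^2. \tag{15}$$

*Case 1: $Mt\le3\pi/4$.* Let $t_k=(2k-1)\pi/2M$ and $\Lambda_k=M^2\sin^2t_k$, so that $\Lambda_1=\Lambda_M=\lambda$. Logarithmic differentiation of $\cos^2Mt=\prod_{k=1}^M(1-\tau^2/\Lambda_k)$ gives
$$X=\tau\cos t\Big(\frac2{\lambda-\tau^2}+\Sigma\Big),\qquad\Sigma=\sum_{k=2}^{M-1}\frac1{\Lambda_k-\tau^2}\ge0 .$$
Letting $t\to0$ shows that $\sum_{k=2}^{M-1}1/\Lambda_k=(\lambda-2)/\lambda$.

Set $\eta=2+(\lambda-\tau^2)\Sigma$. Then $\xi X=-\eta/\sigma$, so
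$$\frac{2X}\sigma+\xi X^2=-\eta\,\Sigma\cos^2t,\qquad\frac{\xi X}\lambda+\frac1\sigma=\frac{\lambda-\eta}{\lambda\sigma}.$$
Furthermore,
$$\lambda-\eta=\sum_{k=2}^{M-1}\frac{\tau^2(1-\lambda/\Lambda_k)}{\Lambda_k-\tau^2}\in[0,\tau^2\Sigma].$$

If $M=2$, the sums are empty and (15) reads $\frac13\le1$. Let $M\ge3$. Then $\sigma\le M\tan(3\pi/4M)\le3$ and $t\le t_2/2$. For $2\le k\le M-1$,
$$\frac{\Lambda_k-\tau^2}{\Lambda_k\cos^2t}=1-\tan^2t\cot^2t_k\ge\frac34 .$$
Hence $\Sigma\cos^2t\le\frac43(\lambda-2)/\lambda$. The right side of (15) is therefore at least $1-\frac43(\lambda-2)$, and
$$0\le\frac{\lambda-\eta}{\lambda\sigma}\le\frac{\sigma\,\Sigma\cos^2t}\lambda\le\frac{4(\lambda-2)}{\lambda^2}.$$
It remains to check that
$$\frac1{\lambda^2}+\lambda-2+\frac{16(\lambda-2)^2}{\lambda^4}\le\frac34 .$$
The left side increases on $[2,2.47]$, and its value at $2.47$ is below $0.73$.

*Case 2: $Mt\ge3\pi/4$.* Here $\sigma\ge3\pi/4$. The ratio $\sin s/\sin(3s/2)$ increases on $(0,\pi/4]$, so
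$$1\ge\xi\ge1-\frac{\sin^2(\pi/4)}{\sin^2(3\pi/8)}=\sqrt2-1>\frac25 .$$
The right side of (15) minus the left side equals $p_2X^2+2p_1X+p_0$. Using $2\le\lambda<5/2$, we have
$$p_2=\xi\Big(1-\frac{4\xi}{3\lambda^2}\Big)\ge\xi\Big(1-\frac\xi3\Big)>\frac13,$$
$$p_0=1-\frac4{3\lambda^2}-\frac4{3\sigma^2}\ge\frac23-\frac{64}{27\pi^2}>\frac25,$$
$$0\le p_1=\frac1\sigma\Big(1-\frac{4\xi}{3\lambda}\Big)\le\frac4{3\pi}\cdot\frac45<0.34 .$$
Thus $p_1^2<2/15<p_0p_2$, and the quadratic is positive. ∎

## Appendix C
## Sharpness of the Threshold

Identify $\mathbb R^2$ with $\mathbb C$; in this appendix a bar denotes conjugation. Define the real symmetric maps
$$T_mx=\frac{b-a}2x-\frac{a+b}2e^{2\pi im/M}\bar x, \tag{16}$$
which have eigenvalues $-a$ and $b$. Take $G=0$, $C_m=I$ and $\Phi_m(x)=\frac12\langle x,(T_m-I)x\rangle$. Condition 1 holds, and (1) becomes
$$x_k=\frac1M\sum_{j=1}^MT_{k-j}x_{k-j}. \tag{17}$$

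*Theorem 3:* Let $0\le b<\lambda_M$ and $a\ge a_M(b)$. Then $\Phi$ is strongly concave. If $a=a_M(b)$, then (17) has a nonzero solution of period $2M$. If $a>a_M(b)$, it has an exponentially growing solution. In both cases, the start $x_{1-M}=\dots=x_0=\xi$ gives a nonconvergent sequence for every $\xi$ outside some line.

*Proof:* We have $\frac1M\sum_mT_m=\frac{b-a}2I$. Since $b<\lambda_M$ implies $a_M(b)>1$, we get $b-a<2$, so $\Phi$ is strongly concave.

Try $x_k=\zeta^k\xi$, with $\zeta=\rho e^{i\pi/M}$ and $\rho\ge1$. Then $T_kx_k=\omega x_k$, where
$$\omega=\frac{b-a}2-\frac{a+b}2\,\frac{\bar\xi}\xi .$$
By choosing the phase of $\xi$, we can make $\omega$ any zero of
$$J(\omega)=|\omega|^2-(b-a)\operatorname{Re}\omega-ab .$$
The recursion (17) holds exactly when $\omega$ equals
$$\omega(\rho)=\frac{M(\zeta-1)}{1+\rho^{-M}}.$$
At $\rho=1$ we have $|\omega|^2=\lambda_M$ and $\operatorname{Re}\omega=-\lambda_M/M$, so
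$$J(\omega(1))=\frac{Mb+\lambda_M}M\big(a_M(b)-a\big)\le0 .$$
Also $J(\omega(\rho))\to\infty$ as $\rho\to\infty$. Hence there is a solution with $\rho=1$ when $a=a_M(b)$, and one with $\rho>1$ when $a>a_M(b)$.

It remains to treat equal starting points. Every solution of (17) satisfies
$$x_{k+1}=x_k+\tfrac1MT_k(x_k-x_{k-M}),\qquad k\ge1 .$$
Let $Y(k,l)$ be the matrix solution of this equation for $k\ge l$, with $Y(l,l)=I$ and $Y(k,l)=0$ for $k<l$. By superposition,
$$x_k=Y(k,1)x_1-\frac1M\sum_{l=1}^MY(k,l+1)T_lx_{l-M},\qquad k\ge1. \tag{18}$$
If all starting points equal $\xi$, then $x_k-\xi$ solves the same difference equation with zero history. Therefore
$$x_k-\xi=\Big(\frac{b-a}2-1\Big)Y(k,1)\xi .$$

Suppose that this sequence converged for every $\xi$. Then $Y(k,1)$ would converge. If $O$ denotes rotation by $\pi/M$, then $Y(k+1,l+1)=OY(k,l)O^{-1}$, so $Y(k,l)$ would converge for every $l$. By (18) every solution would converge, contradicting the solutions found above. The points $\xi$ that give convergence thus form a proper subspace of $\mathbb R^2$. ∎
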